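# A Short Proof of Sublinear Regret for Continuous K-Max Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous $K$-Max bandit, a learner selects $K$ of $N$ arms and sees only the largest outcome and the arm that produced it. Chen, Wang, Huang and Chen proved that their algorithm `DCK-UCB` has regret $\widetilde{\mathcal O}(L^2N^{1/4}K^{5/4}T^{3/4})$ when the outcome distribution functions are $L$-bi-Lipschitz. We give a short, self-contained proof of this theorem, for the same algorithm and with smaller constants. A single coupling inequality, applied once to the best action and once to the played action, replaces the separate monotonicity, smoothness and optimism arguments. Since the proof never requires optimism, it also shows that the algorithm's bias correction can be deleted. As a separate consequence of the same estimates, a change of bonus lowers the regret to $\widetilde{\mathcal O}(\sqrt{NKT})$.

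## 1 Introduction

$K$-Max bandits model repeated choices in which only the best member of a selected group matters, such as the highest bidder among those invited to an auction. Under *value-index feedback*, the learner is told who won and with what value. Every other outcome is hidden.

Chen et al. (2026) obtained the first sublinear regret bound for this problem with continuous outcomes. Their algorithm `DCK-UCB` groups outcomes into bins and estimates one parameter for each arm and bin. Two arms may land in the same bin while only one is recorded, so the estimates are biased downward. The algorithm adds a correction term to make them optimistic again.

The original analysis passes through the general theory of probabilistically triggered arms. It imports monotonicity and smoothness lemmas from Wang et al. (2023), and it adapts the triggering-group analysis of Wang and Chen (2017). We show that a direct argument suffices.

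**Contributions.**

**(i)** We reprove the regret theorem for `DCK-UCB` with its full dependence on $N,K,L,T$ and the bin width (Theorem 4). The proof consists of two short lemmas and a summation (Appendix A), and it imports no result from the bandit literature.

**(ii)** The same proof covers every correction between zero and the original one. The correction only moves a fixed cost from one term of the bound to another.

**(iii)** We reuse the estimates to show that a variant of the algorithm has regret $\widetilde{\mathcal O}(\sqrt{NKT})$ (Theorem 5). This part is not needed for (i) or (ii).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Logarithms are natural, and $\widetilde{\mathcal O}$ hides logarithmic factors in $N,K,L,T$. The $\sigma$-algebra $\mathcal F_t$ contains the first $t$ rounds and any internal randomness of the learner, so the action of round $t$ is $\mathcal F_{t-1}$-measurable.

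## 2 Related Works

**Value–Index Feedback.** Wang et al. (2023) treat finitely supported outcomes with deterministic tie-breaking, by writing each arm as a maximum of binary arms. Chen et al. (2026) extend this approach to continuous outcomes, and theirs is the only earlier proof of the theorem that we know. We keep the binary representation. We also keep the estimate of the tie probability from Chen et al., which we reprove in Lemma 3.

**Probabilistically Triggered Arms.** Wang and Chen (2017) weight each estimation error by the probability of observing the corresponding arm, and sum the errors using dyadic groups of actions. Liu et al. (2023) avoid the groups by replacing that probability with its indicator inside the expectation, a step they call *triggering probability equivalence*. Agarwal et al. (2023) use a similar charging argument. Our summation step is an instance of this idea.

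**Semi-Bandit Feedback.** When every selected outcome is visible, Chen et al. (2016) obtain $\widetilde{\mathcal O}(\sqrt{NKT})$ regret using lower confidence bounds on distribution functions. They also give the offline approximation scheme used as the oracle below. Hu and Ghuge (2026) improve the rate to $\widetilde{\mathcal O}(\sqrt{NT})$. Both analyses use the outcomes of losing arms.

## 3 Formulation

There are $N$ arms and an integer $1<K<N$. In round $t\in[T]$, arm $i$ has an outcome $X_i(t)$ with an unknown continuous distribution function $F_i$. Outcomes are independent across arms and rounds.

The learner picks a set $S_t$ from $\mathcal S=\{S\subseteq[N]:|S|=K\}$. It observes $r_t=\max_{i\in S_t}X_i(t)$ and the almost surely unique maximizer $i_t$. Let $r^*(S)=\mathbb E[\max_{i\in S}X_i]$, and let $S^*$ maximize $r^*$ over $\mathcal S$. The regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=r^*(S^*)-r^*(S_t).$$

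## 4 Challenges and Resolution in the Regret Analysis

### 4.1 Biased estimates of a nonlinear reward

The original proof first makes every estimate optimistic. It then uses monotonicity to handle the best action and smoothness to handle the played action.

*Our Solution:* We bound the difference of two rewards by the *positive parts* of the parameter differences, with no ordering assumed (Lemma 2). This one inequality handles both actions, whether or not the estimates are optimistic.

### 4.2 Rarely observed bins

A bin yields information only when no selected arm lands above it. The original proof groups actions by the probability of this event. It keeps a counter for each group, relates these counters to the sample sizes through a second concentration argument, and then distinguishes cases using thresholds.

*Our Solution:* The weight of a bin in Lemma 2 is exactly the probability that it is observed. As in Liu et al. (2023), we therefore pay for a confidence radius only in rounds that increase its sample size. What remains is the sum $\sum_m m^{-1/2}$.

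## 5 Analysis for K-Max Bandits with General Continuous Distributions

We work under the hypothesis of Chen et al. (2026).

**Assumption 1.** All outcomes lie in $[0,1]$. For some $L\ge1$, every arm $i$ and all $0\le v<u\le1$ satisfy
$$(u-v)/L\le F_i(u)-F_i(v)\le L(u-v).$$

### 5.1 Discretization and a Coupling Inequality

**Discretization.** Fix $\epsilon\in(0,1)$, and set $M=\lceil1/\epsilon\rceil$ and $v_j=(j-1)\epsilon$. Bin $j\in[M]$ is the interval $[v_j,j\epsilon)$. Given that arm $i$ does not land above bin $j$, it lands in that bin with probability

$$q^*_{i,j}=1-\frac{F_i(v_j)}{F_i(j\epsilon)}.$$

**One probability space for all parameters.** Let $U_{i,j}$ be independent and uniform on $[0,1]$. For an action $S$ and any $\boldsymbol q\in[0,1]^{N\times M}$, put

$$Z_{\boldsymbol q}=\max\{v_j: i\in S,\ j\in[M],\ U_{i,j}\le q_{i,j}\},$$

with $\max\emptyset=0$. Define

$$\bar r(S;\boldsymbol q)=\mathbb E Z_{\boldsymbol q},\qquad Q_j(S;\boldsymbol q)=\mathbb P[Z_{\boldsymbol q}\le v_j]=\prod_{i\in S}\prod_{m>j}(1-q_{i,m}).$$

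At $\boldsymbol q^*$ the inner product telescopes, giving

$$Q_j(S;\boldsymbol q^*)=\prod_{i\in S}F_i(j\epsilon)=\mathbb P\Big[\max_{i\in S}X_i<j\epsilon\Big].\tag{1}$$

Thus $Z_{\boldsymbol q^*}$ has the law of the true reward rounded down to the grid, and

$$0\le r^*(S)-\bar r(S;\boldsymbol q^*)\le\epsilon.\tag{2}$$

**Lemma 2.** For every $S\in\mathcal S$ and all $\boldsymbol q,\boldsymbol q'\in[0,1]^{N\times M}$,
$$\bar r(S;\boldsymbol q')-\bar r(S;\boldsymbol q)\le\sum_{i\in S}\sum_{j\in[M]}v_j\,Q_j(S;\boldsymbol q)\,(q'_{i,j}-q_{i,j})^+.$$

The proof is a union bound over the pair $(i,j)$ that attains $Z_{\boldsymbol q'}$ (Appendix A.1).

### 5.2 The Algorithm `DCK-UCB`

The algorithm calls an offline oracle `PTAS`. Given $\boldsymbol q$, the oracle receives the discrete laws that put mass $q_{i,j}\prod_{m>j}(1-q_{i,m})$ on $v_j$, with any remaining mass on $0$. These are the laws of $Z_{\boldsymbol q}$ for single arms, so the oracle's guarantee reads

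$$\bar r(\mathrm{PTAS}(\boldsymbol q);\boldsymbol q)\ge(1-\epsilon)\max_{S\in\mathcal S}\bar r(S;\boldsymbol q).\tag{3}$$

Let $j_t$ be the bin containing $r_t$. The indicators that the pair $(i,j)$ is *observed* and that it *wins* in round $t$ are

$$O^t_{i,j}=\mathbb 1[i\in S_t,\ j_t\le j],\qquad W^t_{i,j}=\mathbb 1[i_t=i,\ j_t=j].$$

Set $\ell=\log(NMT)$ and $b_j=(K-1)L^4/j^2$.

> **Algorithm 1** (`DCK-UCB` with corrections $c_j\in[0,b_j]$). For $t=1,\dots,T$:
>
> 1. For every $(i,j)$, compute
> $$n^t_{i,j}=\sum_{s<t}O^s_{i,j},\qquad \hat q^t_{i,j}=\frac{\sum_{s<t}W^s_{i,j}}{n^t_{i,j}},\qquad \beta^t_{i,j}=\sqrt{\frac{8\ell}{n^t_{i,j}}}.$$
> If $n^t_{i,j}=0$, take $\hat q^t_{i,j}=0$ and $\beta^t_{i,j}=\infty$.
> 2. Set $\bar q^t_{i,j}=\min\{\hat q^t_{i,j}+\beta^t_{i,j}+c_j,\ 1\}$.
> 3. Play $S_t=\mathrm{PTAS}(\bar{\boldsymbol q}^t)$ and observe $(r_t,i_t)$.

The choice $c_j=b_j$ is exactly the algorithm of Chen et al. (2026), whose counter $SC_{t-1}(i,j)$ is our $n^t_{i,j}$.

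### 5.3 Concentration of the Biased Estimators

An arm that lands in the winning bin goes unrecorded only if another arm lands there too. Ties therefore affect only the lower side of the confidence interval.

**Lemma 3.** Under Assumption 1, the following event $\mathcal E$ has probability at least $1-T^{-2}$:
$$-\beta^t_{i,j}-b_j\le\hat q^t_{i,j}-q^*_{i,j}\le\beta^t_{i,j}\qquad\text{for all }t\in[T],\ i\in[N],\ j\in[M].$$

The proof is in Appendix A.2.

### 5.4 Regret Analysis and Discussion

**Theorem 4.** Under Assumption 1, for every $\epsilon\in(0,1)$ and all corrections $c_j\in[0,b_j]$, Algorithm 1 satisfies
$$\mathcal R(T)\le 8M\sqrt{NKT\log(NMT)}+T\epsilon\,(K^2L^4\log M+2)+T^{-1}.$$
In particular, taking $\epsilon$ of order $L^{-2}K^{-3/4}N^{1/4}T^{-1/4}$ gives
$$\mathcal R(T)=\widetilde{\mathcal O}\big(L^2N^{1/4}K^{5/4}T^{3/4}\big).$$

The proof is in Appendix A.3.

**Comparison to Prior Works.** With $c_j=b_j$, this is the main theorem of Chen et al. (2026). It also implies the explicit bound in their Appendix A.8 for every bin width allowed there, with leading constant $8$ in place of $12289$.

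Inserting the idea of Liu et al. (2023) into the original proof would remove the triggering groups, but would leave the optimism step and the two imported reward lemmas. Lemma 2 removes these as well. Up to a factor of two, its statement could be deduced from Lemmas 3.1 and 3.3 of Wang et al. (2023), the second of which is proved by interpolating between the two parameter vectors. The saving comes from proving it directly, by the standard coupling through common uniform variables, and then using it in both directions.

**Discussion on the bias correction.** Apart from statistical error, bin $j$ costs at most $Kv_j(b_j-c_j)$ by undervaluing the best action. It costs at most $Kv_jc_j$ by overvaluing the played action. The total does not depend on $c_j$, so one may take $c_j=0$.

## 6 Better Performance with a Cumulative Bonus

The factor $M$ in Theorem 4 comes from adding a separate bonus to every bin. It disappears if we first add up the estimates and then attach one bonus to the sum. Put $\Lambda=1+\log(L/\epsilon)$ and

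$$\bar H^t_{i,j}=\sum_{m>j}\hat q^t_{i,m}+2\Lambda\beta^t_{i,j}\quad(j<M),\qquad \bar H^t_{i,M}=0.\tag{4}$$

Since $n^t_{i,j}$ is nondecreasing in $j$, the map $v_j\mapsto\exp(-\bar H^t_{i,j})$ is a distribution function on the grid. The variant passes these distributions to the $(1-\epsilon)$-approximation oracle and plays its answer.

The sum in (4) is a binned, reversed form of the Nelson–Aalen estimator (Aalen, 1978). Cherapanamjeri et al. (2022) use the underlying hazard representation to estimate bid distributions from independent samples of winners and winning bids. Here the samples are chosen adaptively.

**Theorem 5.** Under Assumption 1, for every $\epsilon\in(0,1)$, this variant satisfies
$$\mathcal R(T)\le32\Lambda\sqrt{NKT\ell}+T\epsilon\big(K^2L^4(1+\log M)+2\big)+T^{-1}.$$
For $\epsilon=K^{-2}L^{-4}T^{-1/2}$, the bound is $\widetilde{\mathcal O}(\sqrt{NKT})$.

This answers the question of Chen et al. (2026) on improving the exponent $3/4$. The proof is in Appendix B. Both theorems concern regret given the oracle, and we make no claim about the oracle's running time as $\epsilon\to0$.

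## 7 Conclusion and Future Work

The regret bound for `DCK-UCB` follows from one coupling inequality, one concentration estimate and a sum of inverse square roots. The argument shows that the bias correction is optional. It also traces the exponent $3/4$ to the use of a separate bonus for each bin.

**Future Directions.** It would be useful to remove Assumption 1. One may also ask whether the factor $\sqrt K$ in Theorem 5 can be avoided, as it can under semi-bandit feedback.

## A Omitted Proofs in Section 5

### A.1 The Coupling Inequality

*Proof of Lemma 2.* Suppose $Z_{\boldsymbol q'}>Z_{\boldsymbol q}$, and let $(i,j)$ attain $Z_{\boldsymbol q'}=v_j$. Then $U_{i,j}\le q'_{i,j}$. Also $U_{i,j}>q_{i,j}$, because $Z_{\boldsymbol q}<v_j$. Hence, in all cases,

$$Z_{\boldsymbol q'}-Z_{\boldsymbol q}\le\sum_{i\in S}\sum_{j\in[M]}v_j\,\mathbb 1[Z_{\boldsymbol q}\le v_j]\;\mathbb 1[q_{i,j}<U_{i,j}\le q'_{i,j}].$$

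The first indicator depends only on the variables $U_{k,m}$ with $m>j$, so it is independent of the second. Take expectations. ∎

### A.2 Biased Concentration

*Proof of Lemma 3.* **Bias.** With $u=\min\{j\epsilon,1\}$, Assumption 1 gives $q^*_{k,j}\le L^2(u-v_j)/u\le L^2/j$ for every arm $k$.

For $i\in S_t$, let $w^t_{i,j}=\mathbb P[W^t_{i,j}=1\mid\mathcal F_{t-1},O^t_{i,j}=1]$. For $i\notin S_t$, set $w^t_{i,j}=q^*_{i,j}$. In the first case, the conditioning says that $X_k(t)<j\epsilon$ for each $k\in S_t$. These outcomes therefore remain independent, and arm $k$ lands in bin $j$ with probability $q^*_{k,j}$. The pair $(i,j)$ wins only if arm $i$ lands in bin $j$, and it does win if arm $i$ is alone there. So

$$0\le q^*_{i,j}-w^t_{i,j}\le (K-1)\,q^*_{i,j}\max_k q^*_{k,j}\le b_j.\tag{5}$$

**Noise.** We use the usual Azuma–Hoeffding argument, written out because the sample size is random. Let $\xi_t$ be martingale differences with $|\xi_t|\le O_t$, where $O_t\in\{0,1\}$ is $\mathcal F_t$-measurable. For every real $\lambda$,

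$$e^{\lambda\xi_t-\lambda^2O_t/2}\le1+\xi_t\,e^{-\lambda^2/2}\sinh\lambda.$$

Indeed, both sides equal $1$ if $O_t=0$. Otherwise, use $e^{\lambda\xi_t}\le\cosh\lambda+\xi_t\sinh\lambda$ and $\cosh\lambda\le e^{\lambda^2/2}$.

The right side has conditional mean $1$. Thus $D_t=\sum_{s<t}\xi_s$ and $n_t=\sum_{s<t}O_s$ satisfy $\mathbb E\,e^{\lambda D_t-\lambda^2n_t/2}\le1$. For fixed $n\ge1$, Markov's inequality with $\lambda=\pm\sqrt{8\ell/n}$ gives
$$\mathbb P\big[n_t=n,\ |D_t|>\sqrt{8\ell n}\big]\le2e^{-4\ell}.$$
Since $D_t=0$ when $n_t=0$, a union bound over $n,t\in[T]$ yields

$$\mathbb P\big[\exists t\in[T]:|D_t|>\sqrt{8\ell n_t}\big]\le2T^2e^{-4\ell}=2(NM)^{-4}T^{-2}.\tag{6}$$

Apply (6) to $\xi_t=W^t_{i,j}-O^t_{i,j}w^t_{i,j}$ and $O_t=O^t_{i,j}$, for each of the $NM$ pairs. With probability at least $1-T^{-2}$, every $\hat q^t_{i,j}$ with $n^t_{i,j}\ge1$ is within $\beta^t_{i,j}$ of the average $\sum_{s<t}O^s_{i,j}w^s_{i,j}/n^t_{i,j}$. By (5), this average lies in $[q^*_{i,j}-b_j,\ q^*_{i,j}]$. When $n^t_{i,j}=0$, there is nothing to prove. ∎

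### A.3 Proof of Theorem 4

**One round.** By (2), (3) and $\bar r\le1$,

$$\Delta_t\le2\epsilon+\big[\bar r(S^*;\boldsymbol q^*)-\bar r(S^*;\bar{\boldsymbol q}^t)\big]+\big[\bar r(S_t;\bar{\boldsymbol q}^t)-\bar r(S_t;\boldsymbol q^*)\big].\tag{7}$$

On $\mathcal E$, the definition of $\bar{\boldsymbol q}^t$ gives

$$(q^*_{i,j}-\bar q^t_{i,j})^+\le b_j-c_j,\qquad(\bar q^t_{i,j}-q^*_{i,j})^+\le c_j+\min\{1,2\beta^t_{i,j}\}.$$

Apply Lemma 2 to both brackets in (7), using $Q_j\le1$ on the terms $b_j-c_j$ and $c_j$. Since $\Delta_t\le1$ off $\mathcal E$, we always have

$$\Delta_t\le2\epsilon+K\sum_jv_jb_j+\sum_jv_jG^t_j+\mathbb 1[\neg\mathcal E],\tag{8}$$

where
$$G^t_j=\sum_{i\in S_t}Q_j(S_t;\boldsymbol q^*)\min\{1,2\beta^t_{i,j}\}.$$

**Summing over rounds.** By (1), $\mathbb E[O^t_{i,j}\mid\mathcal F_{t-1}]=\mathbb 1[i\in S_t]\,Q_j(S_t;\boldsymbol q^*)$. The radius $\beta^t_{i,j}$ is $\mathcal F_{t-1}$-measurable. When $(i,j)$ is observed for the $m$-th time, $n^t_{i,j}=m-1$, so $\min\{1,2\beta^t_{i,j}\}\le8\sqrt{\ell/m}$. Therefore, for every $j$,

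$$\mathbb E\sum_tG^t_j=\mathbb E\sum_{i\in[N]}\sum_tO^t_{i,j}\min\{1,2\beta^t_{i,j}\}\le16\,\mathbb E\sum_{i\in[N]}\sqrt{\ell\,n^{T+1}_{i,j}}\le16\sqrt{NKT\ell}.\tag{9}$$

The first inequality uses $\sum_{m\le n}m^{-1/2}\le2\sqrt n$. The second uses Cauchy–Schwarz and $\sum_in^{T+1}_{i,j}\le KT$.

Finally,
$$\sum_jv_j=\frac{\epsilon M(M-1)}2\le\frac M2,\qquad K\sum_jv_jb_j\le K^2L^4\epsilon\sum_{j=2}^M\frac1j\le K^2L^4\epsilon\log M.$$
Sum (8) over $t$ and take expectations. With (9) and $\mathbb P[\neg\mathcal E]\le T^{-2}$, this proves the explicit bound.

Since $M\le2/\epsilon$, the stated choice of $\epsilon$ makes both $M\sqrt{NKT}$ and $T\epsilon K^2L^4$ of order $L^2N^{1/4}K^{5/4}T^{3/4}$. If that choice is at least $1$, the claimed rate already follows from $\mathcal R(T)\le T$. ∎

## B Omitted Proofs in Section 6

### B.1 Concentration of the Cumulative Estimator

Let $H_{i,j}=-\log F_i(j\epsilon)$.

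**Lemma 6.** With probability at least $1-T^{-2}$, for all $t\in[T]$, $i\in[N]$ and $1\le j<M$,
$$-KL^4/j\le\bar H^t_{i,j}-H_{i,j}\le4\Lambda\beta^t_{i,j}.$$

*Proof.* The estimates (5), (6) and (9) hold for any rule that selects $S_t$ from the past, so they apply to the variant. We fix $i$ and omit it from the notation.

**Bias.** We have $H_j=\sum_{m>j}h_m$, where $h_m=-\log(1-q^*_m)$. For $m\ge2$,

$$0\le h_m-q^*_m\le q^*_m\cdot\frac{q^*_m}{1-q^*_m}=q^*_m\cdot\frac{F(m\epsilon)-F(v_m)}{F(v_m)}\le\frac{L^4}{m(m-1)}.$$

Together with (5), this gives

$$0\le h_m-w^s_m\le\frac{KL^4}{m(m-1)}.\tag{10}$$

**Noise.** For $1\le j<k\le M$, consider the martingale differences
$$\xi_s=\Lambda^{-1}\sum_{m=j+1}^k(W^s_m-O^s_mw^s_m).$$
They vanish when $O^s_k=0$. Moreover, $\sum_mW^s_m\le1$ and $\sum_{m\ge2}w^s_m\le H_1\le\log(L/\epsilon)$. Hence $|\xi_s|\le O^s_k$.

Write $n_m=n^t_m$ and $d_m=\sum_{s<t}(W^s_m-O^s_mw^s_m)$. Apply (6) to the at most $NM^2$ triples $(i,j,k)$. With probability at least $1-T^{-2}$, all these triples and all $t$ satisfy

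$$\Big|\sum_{m=j+1}^kd_m\Big|\le\Lambda\sqrt{8\ell n_k}.$$

The lemma is trivial if $n_j=0$. Otherwise $1\le n_j\le\dots\le n_M$. Set $n_{M+1}=\infty$ and sum by parts:

$$\begin{aligned}
\Big|\sum_{m>j}\frac{d_m}{n_m}\Big|
&=\Big|\sum_{k=j+1}^M\Big(\frac1{n_k}-\frac1{n_{k+1}}\Big)\sum_{m=j+1}^kd_m\Big|\\
&\le2\Lambda\sqrt{8\ell}\sum_{k=j+1}^M\Big(\frac1{\sqrt{n_k}}-\frac1{\sqrt{n_{k+1}}}\Big)\le2\Lambda\beta^t_j.
\end{aligned}$$

Each $\hat q^t_m-d_m/n_m$ is an average of values $w^s_m$. By (10), the sum of these averages over $m>j$ lies in $[H_j-KL^4/j,\ H_j]$. The claim now follows from (4). ∎

### B.2 Proof of Theorem 5

For independent arms on the grid with distribution functions $v_j\mapsto e^{-A_{i,j}}$, the expected maximum over $S$ is

$$\epsilon\sum_{j<M}\Big(1-e^{-\sum_{i\in S}A_{i,j}}\Big).$$

The decomposition (7) holds with $A=H$ in place of $\boldsymbol q^*$ and $A=\bar H^t$ in place of $\bar{\boldsymbol q}^t$. To each summand in the two brackets, apply
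$$e^{-x}-e^{-y}\le e^{-x}\min\{1,(y-x)^+\}.$$
On the event of Lemma 6, the first bracket is at most
$$\epsilon\sum_{j<M}\frac{K^2L^4}{j}\le\epsilon K^2L^4(1+\log M).$$
By (1), the second is at most
$$\epsilon\sum_{j<M}Q_j(S_t;\boldsymbol q^*)\min\Big\{1,\sum_{i\in S_t}4\Lambda\beta^t_{i,j}\Big\}\le2\Lambda\epsilon\sum_{j<M}G^t_j.$$

Sum over $t$, take expectations, and use (9) together with $\epsilon(M-1)\le1$. The failure event contributes at most $T^{-1}$, which gives the stated bound. ∎
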